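# Sharp Step Size Exponents of the Gradient Descent Algorithm for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

We study regularized kernel gradient descent for bipartite ranking with step sizes $\eta_*\lambda^at^{-\theta}$ and differentiable convex losses of growth order $q\ge3$. Chen, He, and Pan take $a=q-2$. We show that the least exponent $a$ that keeps the iterates $O(\lambda^{-1/2})$ for every such loss, every $\theta\in(0,1)$, and all sufficiently small $\eta_*$ is $(q-2)^2/(2(q-1))$. For nonincreasing losses it is $\max\{(q-2)/4,(q-3)/2\}$. For any smaller exponent and small $\theta$, we construct a fixed smooth loss and a fixed ranking problem on which the error is exponentially large, with high probability, along a sequence of stopping times. For $2<q<3$ we obtain upper and lower bounds that do not match.

## 1. Introduction

This paper asks how large the step sizes can be in the ranking algorithm of Chen, He, and Pan [1].

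Let $\mathcal X$ be a compact metric space. The sample $S$ consists of independent points $x_1^+,\dots,x_m^+$ with law $\rho^+$ and $x_1^-,\dots,x_n^-$ with law $\rho^-$. For a convex loss $\phi$, the expected and empirical risks are
$$
\mathcal E(f)=\iint\phi\big(f(x^+)-f(x^-)\big)\,d\rho^+d\rho^-,\qquad
\mathcal E_S(f)=\frac1{mn}\sum_{i,j}\phi\big(f(x_i^+)-f(x_j^-)\big).
$$
Let $K$ be a Mercer kernel, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of its reproducing kernel Hilbert space $\mathcal H_K$. We normalize $K$ so that $K(x,x)\le1/4$. The vectors $z_{ij}=K_{x_i^+}-K_{x_j^-}$ then have norm at most one. For $0<\lambda\le1$, let $f_\lambda$ minimize $\mathcal E(f)+\frac\lambda2\|f\|^2$ over $\mathcal H_K$. Comparison with $f=0$ gives $\|f_\lambda\|^2\le2\phi(0)/\lambda$.

*Definition 1.1.* The gradient descent ranking algorithm starts from $f_1=0$ and sets
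$$
f_{t+1}=(1-\eta_t\lambda)f_t-\eta_tg_t,\qquad g_t=\nabla\mathcal E_S(f_t)=\frac1{mn}\sum_{i,j}\phi'(\langle f_t,z_{ij}\rangle)z_{ij}. \tag{1.1}
$$
We use the step sizes
$$
\eta_t=\eta_*\lambda^at^{-\theta},\qquad a\ge0,\quad 0<\theta<1, \tag{1.2}
$$
and call $\sigma=(a+\theta)/(1-\theta)$ their *index*.

The index measures computational cost: it takes on the order of $\lambda^{-1-\sigma}$ iterations for the total contraction $\lambda\sum_t\eta_t$ to reach one.

For losses of growth order $q\ge2$, the learning rates in [1] use $a=q-2$, so that $\sigma>q-2$. This choice comes from a norm estimate that Ying and Zhou [2] devised for online classification; see also [3]. For the unregularized method with label-dependent losses of the same growth, Lin, Rosasco, and Zhou [4] assume $\theta>(q-1)/q$, which corresponds to $\sigma>q-1$. Larger steps are known to work under additional assumptions. Grimmer [5] treats objectives of at most quadratic growth, and Li et al. [6] treat objectives whose Hessian is controlled by the gradient.

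On the negative side, Patel and Berahas [7] give nonconvex objectives on which diminishing steps diverge, and Harvey, Liaw, and Randhawa [8] prove last-iterate lower bounds for Lipschitz convex functions. We know of no earlier lower bound on the index required by (1.1).

We find the critical index for every $q\ge3$. It is strictly smaller than the value $(q-2)/2$ suggested by the worst slope of the loss on a ball of radius $\lambda^{-1/2}$. For $q>3$ it also depends on whether the loss is required to be monotone.

Some ingredients have precedents. Lemma 3.1 is a two-scale form of the self-bounding gradient condition in [5], and it uses a variant of the local Lipschitz constant of [1, 2]. Passing an estimate through successively finer scales is in the spirit of Shamir and Zhang [9]. The last stage of our example is the familiar overshooting of explicit Euler schemes with superlinear drift [10]. The work in the example lies in making a deterministic convex iteration, started at zero with small steps, reach that stage.

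## 2. Main Result

Let $\Phi_q$ be the class of convex $C^1$ functions $\phi:\mathbb R\to[0,\infty)$ such that, for some $C_0>0$,
$$
|\phi'(u)|\le C_0(1+|u|)^{q-1},\qquad u\in\mathbb R. \tag{2.1}
$$
This is the growth assumption of [1], since the bound on $\phi$ imposed there follows by integration. For $q\ge3$, denote
$$
\sigma_q=\frac{(q-2)^2}{2(q-1)},\qquad \sigma_q^\downarrow=\max\Big\{\frac{q-2}4,\frac{q-3}2\Big\}.
$$

**Theorem 2.1.** *Let $q\ge3$ and $\phi\in\Phi_q$. Assume that $\sigma>\sigma_q$, or that $\phi$ is nonincreasing and $\sigma>\sigma_q^\downarrow$. There are $\eta_0,C>0$, depending only on $\phi,q,a,\theta$, such that the following holds for $0<\eta_*\le\eta_0$ and $0<\lambda\le1$. For every sample and every $t$,*
$$
\|f_t\|^2\le\frac{1+2\phi(0)}\lambda. \tag{2.2}
$$
*Moreover, for $T\ge2$ and $0<\delta<1$, with confidence at least $1-\delta$,*
$$
\|f_T-f_\lambda\|^2\le C\Big\{\frac{e^{-\lambda\eta_TT/3}}\lambda+\frac{\eta_T}{\lambda^q}+\frac{1}{\delta\lambda^{q+1}}\Big(\frac1m+\frac1n\Big)\Big\}. \tag{2.3}
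$$

As in [1], one may take $\lambda=T^{-\gamma}$. If $0<\gamma<\min\{1/(1+\sigma),\theta/q\}$ and $m,n\ge T^{(q+2)\gamma}$, then (2.3) decays like a power of $T$. Below the threshold this fails, however large the samples are.

**Theorem 2.2.** *Let $q\ge3$, and fix $a,\theta$ with $\sigma<\sigma_q$. Fix $0<\gamma<1/(1+\sigma)$ and sample sizes $m_T\ge T^\gamma$, $n_T\ge1$. There exist a $C^\infty$ loss $\phi\in\Phi_q$ with $\phi(u)\ge I_{\{u\le0\}}$, a Mercer kernel, and distributions $\rho^\pm$ with the following property. For every rational $\eta_*>0$, the algorithm with $\lambda=T^{-\gamma}$ and sample sizes $m_T,n_T$ satisfies*
$$
\limsup_{T\to\infty}\ \mathrm{Prob}\big\{\|f_T-f_\lambda\|\ge2^T\big\}=1. \tag{2.4}
$$
*If $\sigma<\sigma_q^\downarrow$, the loss can be chosen nonincreasing.*

The loss, kernel, and distributions depend on neither $T$ nor $\eta_*$. Hence no smallness condition on $\eta_*$ prevents the failure, even one that depends on the whole problem.

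Call $(a,\theta)$ *stable* for a class of losses if each loss in the class has constants $\eta_0,C>0$ such that $\|f_t\|^2\le C/\lambda$ for all $\eta_*\le\eta_0$, all $\lambda\le1$, all kernels and samples, and all $t$. The two theorems immediately give the following.

**Corollary 2.3.** *Let $q\ge3$. The pair $(a,\theta)$ is stable for $\Phi_q$ for every $\theta\in(0,1)$ if and only if $a\ge\sigma_q$. For the nonincreasing losses in $\Phi_q$, the same holds with $\sigma_q^\downarrow$ in place of $\sigma_q$.*

Table 1: The exponent $a$ for several growth orders.

| $q$ | Used in [1] | Optimal, all losses | Optimal, nonincreasing losses |
|---|---|---|---|
| 3 | 1 | 1/4 | 1/4 |
| 4 | 2 | 2/3 | 1/2 |
| 5 | 3 | 9/8 | 1 |
| 6 | 4 | 8/5 | 3/2 |

The theorems also cover steps that do not depend on $\lambda$. For $a=0$, the critical decay for $\Phi_q$ is $\theta=(q-2)^2/(q^2-2q+2)$. For cubic growth this is $1/5$, whereas the condition in [4] reads $\theta>2/3$.

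Between quadratic and cubic growth our result is partial.

**Theorem 2.4.** *Let $2<q<3$. The conclusions of Theorem 2.1 hold for every $\phi\in\Phi_q$ if $\sigma>(q-2)/(2(q-1))$. The conclusion of Theorem 2.2, without monotonicity, holds if $\sigma<(q-2)^2/(q-1)^2$.*

We do not determine the threshold in this range, or the behavior when $\sigma$ equals the threshold. We also do not claim that the rate (2.3) is optimal. The losses in Theorem 2.2 alternate between long linear stretches and steep rises. They show what can be deduced from (2.1), and a particular regular loss may tolerate larger steps.

The value $\sigma_q$ has an informal explanation. When the iterate reaches norm $R\approx\lambda^{-1/2}$, the step size is $h\approx R^{-2\sigma}$. At bounded risk, a fraction $1/R$ of the pairs can have margin $-R$. If the slope of the loss jumps there to $R^{q-1}$, these pairs displace the iterate by $hR^{q-2}$. This is fatal once it exceeds $h^{-1/(q-2)}$, the margin at which a constant fraction of the pairs can start to overshoot. Equating the two lengths gives $\sigma_q$. For a monotone loss, a steep part near the origin makes all more negative margins expensive, which changes the answer.

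## 3. Proof of Main Result

Throughout, $k=q-2>0$. We begin with the upper bounds. Denote
$$
M(L)=\max_{|u|\le L}\frac{|\phi'(u)|}{1+|u|},\qquad Q(R)=\max_{|u|\le R}\frac{|\phi'(u)|}{(1+|u|)(1+\phi(u/2))}.
$$
The first lemma bounds the gradient near a function of small empirical risk.

**Lemma 3.1.** *Let $f,v,v'\in\mathcal H_K$ satisfy $\|f\|\le R$, $\|f-v'\|\le2L$, and $\mathcal E_S(v),\mathcal E_S(v')\le H$. Then $g=\nabla\mathcal E_S(f)$ satisfies*
$$
\|g\|^2\le C\big\{M(4L)\big(1+\langle g,f-v\rangle_+\big)+Q(R)\big(1+\langle g,f\rangle_+\big)\big\},
$$
*where $C$ depends only on $\phi$ and $H$.*

*Proof.* Convexity gives $u\phi'(u)\ge-\phi(0)$. Considering $|u|\le1$ and $|u|>1$ separately, we find $c_1=c_1(\phi)$ such that
$$
(1+|u|)|\phi'(u)|\le2u\phi'(u)+c_1. \tag{3.1}
$$
Let $\mathbb E_S$ denote the average over $z=z_{ij}$, and put $u=\langle f,z\rangle$, $y=\langle v,z\rangle$, $y'=\langle v',z\rangle$. We have $\|g\|\le\mathbb E_S|\phi'(u)|$. For any set $A$ of pairs, the Cauchy–Schwarz inequality gives
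$$
\big(\mathbb E_S[I_A|\phi'(u)|]\big)^2\le\mathbb E_S\Big[I_A\frac{|\phi'(u)|}{1+|u|}\Big]\;\mathbb E_S\big[I_A(1+|u|)|\phi'(u)|\big]. \tag{3.2}
$$

Let $A$ consist of the pairs with $u\ne0$ and $\max\{y/u,y'/u\}>1/2$. On $A$, the point $u/2$ lies between $0$ and one of $y,y'$, so $\phi(u/2)\le\phi(0)+\phi(y)+\phi(y')$. By (3.1), the right side of (3.2) is at most
$$
Q(R)\,(1+\phi(0)+2H)\,(2\langle g,f\rangle+c_1).
$$

Outside $A$ we have $|u|\le2|u-y'|\le4L$. By convexity, $(u-y)\phi'(u)+\phi(y)\ge\phi(u)\ge0$ for every pair. Outside $A$ this expression is also at least $u\phi'(u)/2$. This is trivial if $u\phi'(u)\le0$, and otherwise it follows from $y/u\le1/2$. Hence the right side of (3.2), applied to the complement of $A$, is at most
$$
M(4L)\,(4\langle g,f-v\rangle+4H+c_1).
$$
Combining the two estimates proves the lemma. □

Next we choose the two scales.

**Lemma 3.2.** *Assume the hypotheses of Theorem 2.1 or of the first part of Theorem 2.4. Put $R=R(\eta)=\eta^{-1/(2\sigma)}$. There are $\nu\in(0,1)$ and a nonincreasing function $L=L(\eta)$ such that, for all small $\eta>0$,*
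$$
1\le L\le R,\qquad \eta M(4L)\le\eta^\nu,\qquad \eta Q(R)\le\eta^\nu L/R.
$$

*Proof.* Let $L$ be the largest number in $[1,R]$ with $M(4L)\le\eta^{\nu-1}$. It exists for small $\eta$ and is nonincreasing in $\eta$. By continuity and (2.1), either $L=R$ or
$$
M(4L)=\eta^{\nu-1}\quad\text{and}\quad L\ge cR^{2\sigma(1-\nu)/k}. \tag{3.3}
$$
It remains to show that $Z=\eta^{1-\nu}RQ(R)/L$ tends to zero for some $\nu>0$. We bound $Z$ by constant multiples of powers of $R$ whose exponents are continuous in $\nu$. It therefore suffices to check that these exponents are negative at $\nu=0$.

Consider either half-line starting at $0$. If $u\phi'(u)>0$ somewhere on it, then $1+\phi(u/2)\ge c(1+|u|)$ on all of it. Otherwise $|\phi'(u)|\le|\phi'(0)|$ there. Thus
$$
Q(x)\le Cx^{\max\{k-1,0\}},\qquad x\ge1. \tag{3.4}
$$
The resulting exponent for $Z$ is at most $\max\{k,1\}-2\sigma-\min\{1,2\sigma/k\}$. It is negative when $2\sigma>k\max\{k,1\}/(k+1)$. This covers general losses in both theorems.

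Now let $\phi$ be nonincreasing, $k\ge1$, and $2\sigma>\max\{k/2,k-1\}$. If $L=R$, then (3.4) gives the exponent $k-1-2\sigma<0$.

Otherwise (3.3) holds. Since $|\phi'|$ is nonincreasing, it is at least $\eta^{\nu-1}$ on $(-\infty,-4L]$. So $\phi(u/2)\ge\eta^{\nu-1}|u|/4$ for $u\le-16L$. Using (3.4) on $[-16L,0]$ and the boundedness of $\phi'$ on $[0,\infty)$, we get
$$
Q(R)\le C(L^{k-1}+\eta^{1-\nu}R^{k-1}),\qquad Z\le C(\eta^{1-\nu}RL^{k-2}+\eta^{2-2\nu}R^k).
$$
The second term has exponent $k-4\sigma<0$. For $k\ge2$, the bound $L\le R$ gives the first term the exponent $k-1-2\sigma<0$. For $k<2$, (3.3) gives it the exponent $1-4\sigma/k<0$. □

The empirical risk need not decrease along (1.1). We show instead that the iterates stay close to a fixed sublevel set.

**Proposition 3.3.** *Under the hypotheses of Lemma 3.2, inequality (2.2) holds whenever $\eta_*$ is sufficiently small in terms of $\phi,q,a,\theta$.*

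*Proof.* Put $c_\phi=1+2\phi(0)$, $\tau_t=\sum_{i<t}\eta_i$, $R_t=R(\eta_t)$, and $L_t=L(\eta_t)$. Fix an integer $J\ge1/(\sigma\nu)$. For $0\le j\le J$, define
$$
\mathcal F_j=\{v\in\mathcal H_K:\mathcal E_S(v)\le\phi(0)+j\},\qquad \ell_{j,t}=L_t+R_t^{1-j/J}.
$$
Each $\mathcal F_j$ is closed and convex and contains $0$. The numbers $R_t,L_t,\ell_{j,t}$ are nondecreasing in $t$, and
$$
\ell_{J,t}\le2L_t,\qquad \ell_{j-1,t}\le\eta_t^{-\nu/2}\ell_{j,t}.
$$
We prove by induction on $t$ that
$$
\|f_t\|^2\le c_\phi\min\{\tau_t,1/\lambda\},\qquad \operatorname{dist}(f_t,\mathcal F_j)\le\ell_{j,t}\quad(0\le j\le J). \tag{3.5}
$$
If $\eta_*\le1-\theta$, then $\tau_t\le\lambda^at^{1-\theta}$, and so
$$
\min\{\tau_t,1/\lambda\}^\sigma\le\tau_t^{\theta/(1-\theta)}\lambda^{-a/(1-\theta)}\le\lambda^{-a}t^\theta=\eta_*R_t^{2\sigma}.
$$
For small $\eta_*$, the first bound in (3.5) therefore implies $\|f_t\|\le R_t$, and hence the second bound for $j=0$.

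The case $t=1$ is clear. Assume (3.5) up to time $t$. Write
$$
f_{i+1}=(1-\eta_i\lambda)\tilde f_i,\qquad \tilde f_i=f_i-\tilde\eta_ig_i,\qquad \tilde\eta_i=\frac{\eta_i}{1-\eta_i\lambda}\le2\eta_i.
$$
Apply Lemmas 3.1 and 3.2, with $v'$ the projection of $f_i$ onto $\mathcal F_J$. For all $i\le t$ and $v\in\mathcal F_J$, they give
$$
\tilde\eta_i\|g_i\|^2\le C\eta_i^\nu\Big\{1+\langle g_i,f_i-v\rangle_++\frac{L_i}{R_i}\langle g_i,f_i\rangle_+\Big\}. \tag{3.6}
$$
Here $C$ depends only on $\phi$ and $J$. We use (3.6) three times, each time with $\eta_i\le\eta_*$ small.

First, take $v=0$. This gives $\tilde\eta_t\|g_t\|^2\le1+\langle g_t,f_t\rangle_+$. Since $\langle g_t,f_t\rangle\ge-\phi(0)$, we obtain $\|\tilde f_t\|^2\le\|f_t\|^2+c_\phi\tilde\eta_t$. Thus
$$
\|f_{t+1}\|^2\le(1-\eta_t\lambda)\|f_t\|^2+c_\phi\eta_t,
$$
which proves the first bound in (3.5) at time $t+1$.

Second, take $v=v'$. This gives $\tilde\eta_i\|g_i\|^2\le C\eta_i^\nu(1+3L_i\|g_i\|)$. Considering $\|g_i\|\le1$ and $\|g_i\|>1$ separately, we get
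$$
\|\tilde f_i-f_i\|\le L_i/4. \tag{3.7}
$$

Third, fix $j\ge1$ and put $\ell=\ell_{j,t}$. Let $i_0\le t$ be the last index with $\operatorname{dist}(f_{i_0},\mathcal F_j)\le\ell/4$; it exists because $f_1=0$. Set
$$
\mu=\min\{1/2,\ \ell/(4R_{i_0})\},\qquad \mathcal G=(1-\mu)\mathcal F_j\subset\mathcal F_j.
$$
Since $\mathcal G$ is convex and contains $0$, we always have $\operatorname{dist}(f_{i+1},\mathcal G)\le\operatorname{dist}(\tilde f_i,\mathcal G)$. The projection of $f_{i_0}$ onto $\mathcal F_j$ has norm at most $R_{i_0}$, so $\operatorname{dist}(f_{i_0},\mathcal G)\le\ell/2$. By (3.7), $\operatorname{dist}(f_{i_0+1},\mathcal G)\le\ell$.

Let $i_0<i\le t$ and $D=\mathcal E_S(f_i)-\phi(0)-j>0$. By convexity, moving from $f_i$ a fraction $D/(1+D)$ of the way to any point of $\mathcal F_{j-1}$ brings us into $\mathcal F_j$. Therefore
$$
\ell/4<\operatorname{dist}(f_i,\mathcal F_j)\le D\,\ell_{j-1,i}\le D\eta_i^{-\nu/2}\ell.
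$$
For every $v\in\mathcal F_j$, including $v=0$, it follows that $\langle g_i,f_i-v\rangle\ge D\ge\eta_i^{\nu/2}/4$. Also $L_i/R_i\le4\mu$. Now (3.6) yields
$$
\tilde\eta_i\|g_i\|^2\le5C\eta_i^{\nu/2}\langle g_i,f_i-v\rangle+4C\eta_i^\nu\mu\langle g_i,f_i\rangle\le2\langle g_i,f_i-(1-\mu)v\rangle.
$$
This says that $\tilde f_i$ is at least as close as $f_i$ to every point of $\mathcal G$. So the distance to $\mathcal G$ does not increase between times $i_0+1$ and $t+1$. Consequently $\operatorname{dist}(f_{t+1},\mathcal F_j)\le\ell\le\ell_{j,t+1}$, and the induction is complete. □

We turn to the lower bounds. All of them come from one construction with two free exponents.

**Lemma 3.4.** *Suppose that $q\ge3$ and $\sigma<\sigma_q$, or that $2<q<3$ and $\sigma<k^2/(k+1)^2$. Then there are $0<\beta\le\alpha<1$ with*
$$
\beta<1-2\sigma+(k-1)\alpha,\qquad 2\alpha+\beta>2-2\sigma,\qquad k\beta>2\sigma,\qquad \alpha+\beta>1. \tag{3.8}
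$$
*If $q\ge3$ and $\sigma<\sigma_q^\downarrow$, one can take $\alpha=\beta$.*

*Proof.* In the first case, choose $2\sigma/k<\beta<\min\{1,k-2\sigma\}$, and then take $\alpha$ close to $1$.

In the second case, choose $2\sigma/k<\beta<\min\{1/2,\,2k/(k+1)-2\sigma\}$. At $\alpha=1-\sigma-\beta/2\in(1/2,1)$, the second condition in (3.8) is an equality and the other three hold strictly. Increase $\alpha$ slightly.

For $\alpha=\beta$, the conditions read
$$
(2-k)\alpha<1-2\sigma,\qquad 3\alpha+2\sigma>2,\qquad k\alpha>2\sigma,\qquad \alpha>1/2.
$$
If $2\sigma<k-1$, they hold for $\alpha$ close to $1$. Otherwise $k-1\le2\sigma<k/2$, so $k<2$ and $\alpha_0=(1-2\sigma)/(2-k)\in(1/2,1]$. Since $3\alpha_0+2\sigma=1+(k+1)\alpha_0>2$ and $k\alpha_0>2\sigma$, any $\alpha$ slightly below $\alpha_0$ works. □

Call $\psi:\mathbb R\to\mathbb R$ a *base slope* if it is bounded and nondecreasing, $\psi=-1$ on $[0,1/2]$, and $\psi(2)=0$. Fix a base slope $\psi$, constants $\omega,\eta_*>0$, a number $0<\gamma<1/(1+\sigma)$, and exponents as in Lemma 3.4. Asymptotic notation below refers to $T\to\infty$ with these data fixed.

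Put $\lambda=T^{-\gamma}$, $h_t=\omega\eta_t$, and $R=\lambda^{-1/2}/\log T$. Define $t_0$ and $h$ by
$$
\omega\eta_*\lambda^at_0^{1-\theta}=16(1-\theta)R^2,\qquad h=\omega\eta_*\lambda^at_0^{-\theta}.
$$
Then $t_0=R^{2+2\sigma+o(1)}=o(T)$ and $h=R^{-2\sigma+o(1)}$. Denote
$$
W=R^\alpha,\quad r=R^\beta,\quad \varepsilon=\frac WR,\quad s=4\varepsilon r,\quad \varepsilon'=\frac{W-s}R,\quad p=\frac1{W\log R},\quad b=\frac s{hp}.
$$
Note that $s=o(r)$ and $r\le W$. The four inequalities (3.8) give, in order,
$$
b=o(W^{k+1}),\qquad h=o(\varepsilon s),\qquad hr^k\to\infty,\qquad s\to\infty. \tag{3.9}
$$

We add to $\psi$ a function $\Delta=\Delta_1+\Delta_2$. The first part vanishes on $(-W,\infty)$ and is given elsewhere by
$$
\Delta_1(-W-d)=-b\big(4+\min\{d/s,4\}\big),\qquad d\ge0.
$$
For the second part, set
$$
\begin{aligned}
G(u)&=u^{k+1},&\Delta_2(u)&=G(|u|)I_{\{u\ge r\}}&&\text{if }\beta<\alpha,\\
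G(u)&=b(u/r)^{k+1},&\Delta_2(u)&=-G(|u|)I_{\{u\le-2r\}}&&\text{if }\beta=\alpha.
\end{aligned}
$$
The function $\Delta$ is nondecreasing and vanishes on $(-W,r)$. It is nonpositive if $\alpha=\beta$. By (3.9), for large $T$ we have $|\Delta(u)|\le|u|^{k+1}$ and
$$
2^{-k-1}G(u)\le\Delta(u)-\Delta(-u)\le9G(u)\quad(u\ge r),\qquad \frac{hG(r)}r\to\infty. \tag{3.10}
$$
For the last limit, observe that $hG(r)/r$ equals $hr^k$ in the first case and $s\log R$ in the second.

Consider seven points of $\mathbb R^3$ with the following masses.

| Points $z$ | Mass $p_z$ of each |
|---|---|
| $z_0=(1/(4R),0,0)$ | $1/4$ |
| $\pm(0,1,0)$ | $1/4$ |
| $\pm(0,0,1)$ | $W^{-1/2}$ |
| $z_+=(-\varepsilon,-\varepsilon,-1)$ and $z_-=(-\varepsilon',-\varepsilon',1)$ | $p$ |

Call weights $\hat p_z$ *admissible* if $|\hat p_z/p_z-1|\le1/\log R$ for all seven points. We study the recursion
$$
w_1=0,\qquad w_{t+1}=(1-\eta_t\lambda)w_t-h_t\sum_z\hat p_z\,(\psi+\Delta)(w_t\cdot z)\,z. \tag{3.11}
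$$
The planes $w\cdot z_\pm=-W$ bound a narrow wedge. The point $z_0$ slowly pulls the iterate into this wedge. The iterate then bounces between the two walls and recoils far enough for the heavy points $\pm(0,1,0)$ to overshoot.

**Proposition 3.5.** *For all sufficiently large $T$ and all admissible weights, $|w_T|\ge3^T$.*

*Proof.* Write $w_t=(X_t,Y_t,V_t)$, and define the depths
$$
d_t^+=\varepsilon(X_t+Y_t)+V_t-W,\qquad d_t^-=\varepsilon'(X_t+Y_t)-V_t-W.
$$
Thus $w_t\cdot z_\pm=-W-d_t^\pm$. All estimates are uniform in $t$ and in the admissible weights.

*Stage 1: entering the wedge.* Let $t_1$ be the first time at which a depth is nonnegative. We claim that $X_t\ge0$ and $Y_t,V_t=O(1)$ for $t\le t_1$.

Suppose this holds at some $t<t_1$. Then $d_t^+<0$ gives $X_t\le2R$, so $w_t\cdot z_0\in[0,1/2]$. All seven margins $w_t\cdot z$ lie in $(-W,r)$, where $\Delta$ vanishes. The gradient term in (3.11) therefore has length at most $C_1=4\omega\eta_*\sup|\psi|$.

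If $|V_t|\ge2$, the points $\pm(0,0,1)$ push $V_t$ in the direction of zero by at least $h_tW^{-1/2}/2$. This dominates the contribution $O(h_tp)$ of $z_\pm$. Hence in all cases $|V_{t+1}|\le\max\{|V_t|,2+C_1\}$. The same argument applies to $Y_t$. Finally,
$$
X_{t+1}-X_t=h_t\Big(\frac{1+o(1)}{16R}+O(\varepsilon p)+O(\lambda R)\Big)=\frac{(1+o(1))h_t}{16R}. \tag{3.12}
$$
This proves the claim and shows that $t_1<\infty$.

The depths change by $O(1)$ in each of these steps, and $d_t^+-d_t^-=sX_t/R+O(1)$. It follows that $d_{t_1}^+=O(1)$, and hence
$$
X_{t_1}=R+O(1/\varepsilon)=R+o(r),\qquad d_{t_1}^-=-s+o(s),\qquad 0\le d_{t_1}^+=O(1).
$$
Summing (3.12) gives $t_1=(1+o(1))t_0$.

*Stage 2: recoil.* Let $t_2$ be the first time with $|Y_t|\ge r$. We claim that, for a fixed constant $C_2$ and $t_1\le t\le t_2$,
$$
\begin{gathered}
\max\{d_t^+,d_t^-\}\in[0,4s],\qquad Y_t\le Y_{t_1}-\varepsilon s(t-t_1),\\
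|(X_t-Y_t)-(X_{t_1}-Y_{t_1})|\le C_2h(t-t_1).
\end{gathered} \tag{3.13}
$$
This holds at $t_1$. Suppose it holds at some $t<t_2$. Then $t-t_1=O(\varepsilon^{-2})=o(t_0)$, so $h_t=(1+o(1))h$. By (3.9), $h\varepsilon^{-2}=o(r)$. Therefore $X_t+Y_t=R+2Y_t+o(r)$, and the gap between the walls satisfies
$$
\Gamma:=-d_t^+-d_t^-=s-4\varepsilon Y_t+o(s)\in[s-o(s),\,2s+o(s)].
$$
So exactly one point $z\in\{z_+,z_-\}$ has nonnegative depth $d$. Both depths are $O(s)$, and the formula for $d_t^+$ gives $V_t=O(s)$.

It follows that $\Delta$ vanishes at the other six margins, and that $\Delta_2$ vanishes at the margin of $z$. Since $hpb=s$, recursion (3.11) becomes
$$
w_{t+1}=w_t+(1+o(1))(4s+d)z+O(h). \tag{3.14}
$$
The remainder collects the terms involving $\psi$ and $\lambda$, and its constant does not depend on $C_2$.

We have $|z_\pm|^2=1+o(1)$ and $z_+\cdot z_-=-1+o(1)$. Thus the depth of $z$ becomes $-4s+o(s)$, while the other depth changes from $-\Gamma-d$ to $4s-\Gamma+o(s)\in[0,4s]$. Since $h=o(\varepsilon s)$, the coordinate $Y_t$ decreases by at least $\varepsilon s$. The first two coordinates of $z$ are equal, so $X_t-Y_t$ changes by $O(h)$. This proves (3.13) at time $t+1$.

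Consequently $t_2=(1+o(1))t_0$. By the estimates at time $t_2-1$ and (3.14), both $V_{t_2}$ and $\varepsilon(X_{t_2}-R)$ are $O(s)$. So at $t=t_2$ we have
$$
|Y_t|\ge\max\{r,\ |V_t|,\ \varepsilon|X_t-R|\}. \tag{3.15}
$$

*Stage 3: overshooting.* Put $N_t=h_tG(|Y_t|)/|Y_t|$. By (3.10), $N_{t_2}\to\infty$. Suppose that (3.15) and $N_t\ge N_{t_2}$ hold at some $t\ge t_2$, and write $U=|Y_t|$. We estimate the contributions to the increment of $(\varepsilon(X_t-R),Y_t,V_t)$.

The terms involving $\psi$ and $\lambda$ contribute $O(U)$. The terms involving $\Delta$ are controlled by (3.10) as follows.

- The points $\pm(0,1,0)$ move only $Y_t$. They act in the same direction and move it by at least $cN_tU$, where $c>0$ depends only on $k$.
- The points $\pm(0,0,1)$ and $z_0$ have margins in $[-U,U]$. They contribute $O((W^{-1/2}+R^{-1})N_tU)$.
- The points $z_\pm$ have $|d_t^\pm|\le4U$, so their margins lie in $[-W-4U,4U]$. There $|\Delta_1|\le8b$ and $|\Delta_2|\le G(5U)$; when $\alpha=\beta$, the latter uses $W=r\le U$. They contribute $O(s+pN_tU)$.

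Every contribution except that of $\pm(0,1,0)$ is $o(N_tU)$, and so is $U$ itself. Hence $|Y_{t+1}|\ge cN_tU/2$, and (3.15) holds at time $t+1$. Since $h_{t+1}\ge h_t/2$,
$$
N_{t+1}\ge\tfrac12N_t(cN_t/2)^k\ge N_t.
$$
By induction, $|Y_{t+1}|\ge9|Y_t|$ for all $t\ge t_2$. As $t_2\le T/2$, we conclude that $|Y_T|\ge3^T$. □

We can now prove the theorems.

*Proof of Theorem 2.1.* Proposition 3.3 gives (2.2). Together with (2.1), it implies $\|g_t+\lambda f_t\|^2\le C\lambda^{1-q}$.

Let $\xi=\nabla\mathcal E_S(f_\lambda)+\lambda f_\lambda$. This is an average of $mn$ centered vectors of squared norm at most $C\lambda^{1-q}$. Two of them are independent unless they share a sample index. Hence
$$
\mathbb E\|\xi\|^2\le C\lambda^{1-q}(1/m+1/n). \tag{3.16}
$$
Put $e_t=\|f_t-f_\lambda\|$. Monotonicity of $\nabla\mathcal E_S$ gives
$$
\langle g_t+\lambda f_t,f_t-f_\lambda\rangle\ge\lambda e_t^2-\|\xi\|e_t\ge\frac\lambda2e_t^2-\frac{\|\xi\|^2}{2\lambda}.
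$$
Therefore
$$
e_{t+1}^2\le(1-\eta_t\lambda)e_t^2+\eta_t\lambda\Big(\frac{\|\xi\|^2}{\lambda^2}+\frac{C\eta_t}{\lambda^q}\Big).
$$
Iterate over $\lceil T/2\rceil\le t<T$. There are at least $T/3$ such steps, they satisfy $\eta_T\le\eta_t\le2\eta_T$, and the initial squared error is at most $C/\lambda$. Markov's inequality and (3.16) then give (2.3). □

*Proof of Theorem 2.2.* Take $\alpha,\beta$ from Lemma 3.4, with $\alpha=\beta$ if $\sigma<\sigma_q^\downarrow$. Let $(\eta_*^{(j)})_{j\ge1}$ list every positive rational infinitely often. Write $\ell^2$ as an orthogonal sum of copies $H_1,H_2,\dots$ of $\mathbb R^3$.

At stage $j$ we will choose a time $T_j$. For each of the seven corresponding points $z$, we place $4^{-j}z$ in $H_j$ and give it $\rho^+$-mass $2^{-j}p_z$. The remaining mass of $\rho^+$, and all of $\rho^-$, is placed at $0$. These points and $0$ form a compact set $\mathcal X$. The linear kernel on $\mathcal X$ satisfies $K(x,x)\le1/4$, and $\mathcal H_K$ is identified with $\ell^2$.

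The iteration (1.1) acts separately on the spaces $H_j$. Let $w_t$ be $4^{-j}$ times the $H_j$-component of $f_t$. Then $w_t$ obeys (3.11) with $\phi'$ in place of $\psi+\Delta$, with $\omega=32^{-j}$, and with $\hat p_z$ equal to $2^j$ times the sample frequency of $4^{-j}z$. Since $m_T\ge R^2$, Chebyshev's inequality shows that, for fixed $j$, these weights are admissible with probability tending to one as $T=T_j\to\infty$.

We now construct the times and the loss together. Let $\psi_0$ be a smooth nondecreasing function with $\psi_0=-1$ on $(-\infty,1/2]$, $\psi_0=0$ on $[3/2,\infty)$, and $\int_0^2\psi_0=-1$. Put $U_0=2$ and $T_0=1$.

Given a smooth base slope $\psi_{j-1}$, apply Proposition 3.5 with $\psi=\psi_{j-1}$, $\omega=32^{-j}$, and $\eta_*=\eta_*^{(j)}$. Choose $T_j>T_{j-1}$ so large that its conclusion holds, the weights are admissible with probability at least $1-1/j$, and
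$$
r/2>\max\{U_{j-1},\ \sup|\psi_{j-1}|\}. \tag{3.17}
$$
Only finitely many weight vectors arise from samples of size $m_{T_j}$. So the margins visited by (3.11) up to time $T_j$, over all such admissible vectors, form a finite set $P$. Choose an integer $U_j>r$ with $P\subset[-U_j,U_j]$.

Let $\widetilde\Delta$ be a nondecreasing $C^\infty$ function that agrees with $\Delta$ on $P$ and at the integers of $[-U_j,U_j]$, and is constant on each side of that interval. It is obtained by joining consecutive nodes with smooth monotone steps that are flat at both ends. It vanishes on $[-r/2,r/2]$, satisfies $|\widetilde\Delta(u)|\le(1+|u|)^{q-1}$, and is nonpositive if $\alpha=\beta$.

Set $\psi_j=\psi_{j-1}+\widetilde\Delta$. This is a smooth base slope, and it agrees with $\psi_{j-1}$ on $[-U_{j-1},U_{j-1}]$. By (3.17) and induction, $|\psi_j(u)|\le2(1+|u|)^{q-1}$.

On each bounded interval the sequence $(\psi_j)$ is eventually constant in $j$. Let $\psi_\infty$ be its limit, and define
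$$
\phi(u)=1+\int_0^u\psi_\infty(y)\,dy.
$$
This function is smooth and convex and satisfies (2.1). Since $\phi(2)=\phi'(2)=0$ and $\phi(0)=1$, we have $\phi(u)\ge I_{\{u\le0\}}$. If $\alpha=\beta$, then $\phi$ is nonincreasing.

On the set $P$ of stage $j$ we have $\phi'=\psi_{j-1}+\Delta$. Thus, for $T=T_j$, $\eta_*=\eta_*^{(j)}$, and admissible weights, the algorithm reproduces (3.11) exactly up to time $T$. With probability at least $1-1/j$, therefore,
$$
\|f_T-f_\lambda\|\ge3^T-\sqrt{2T^\gamma}\ge2^T.
$$
Each positive rational occurs as $\eta_*^{(j)}$ for infinitely many $j$, which proves (2.4). □

*Proof of Theorem 2.4.* The two preceding proofs use their threshold assumptions only through Lemmas 3.2 and 3.4. Both lemmas include the stated ranges for $2<q<3$. □

## References

[1] H. Chen, F. He, and Z. Pan, "Approximation analysis of gradient descent algorithm for bipartite ranking," *Journal of Applied Mathematics*, vol. 2012, Article ID 189753, 2012.

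[2] Y. Ying and D. X. Zhou, "Online regularized classification algorithms," *IEEE Transactions on Information Theory*, vol. 52, no. 11, pp. 4775–4788, 2006.

[3] X. M. Dong and D. R. Chen, "Learning rates of gradient descent algorithm for classification," *Journal of Computational and Applied Mathematics*, vol. 224, no. 1, pp. 182–192, 2009.

[4] J. Lin, L. Rosasco, and D. X. Zhou, "Iterative regularization for learning with convex loss functions," *Journal of Machine Learning Research*, vol. 17, pp. 1–38, 2016.

[5] B. Grimmer, "Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity," *SIAM Journal on Optimization*, vol. 29, no. 2, pp. 1350–1365, 2019.

[6] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness," arXiv:2306.01264, 2023.

[7] V. Patel and A. S. Berahas, "Gradient descent in the absence of global Lipschitz continuity of the gradients," arXiv:2210.02418, 2022.

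[8] N. J. A. Harvey, C. Liaw, and S. Randhawa, "Tight analyses for subgradient descent I: Lower bounds," *Open Journal of Mathematical Optimization*, vol. 5, article 4, 2024.

[9] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," in *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[10] M. Hutzenthaler, A. Jentzen, and P. E. Kloeden, "Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients," *Proceedings of the Royal Society A*, vol. 467, pp. 1563–1576, 2011.
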